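# The Regret–Communication Trade-off of Distributed Matérn Bandits on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ agents on a connected graph $\mathcal G$ who maximize the average of $N$ unknown, non-convex functions of bounded norm in the Matérn-$\nu$ reproducing kernel Hilbert space on $[0,1]^d$. Each agent makes $T$ noisy evaluations of its own function, and each link may carry $b$ bits in expectation over the whole run. For every graph, horizon and smoothness, and every budget above a polylogarithmic threshold, we prove that the minimax regret per agent is, up to logarithmic factors,
$$1+T(NT)^{-\frac{\nu}{2\nu+d}}+T\,\Phi(\mathcal G)\,b^{-\frac12-\frac{\nu}{d}},$$
where $\Phi(\mathcal G)\le1$ is an explicit function of the cuts of the graph. This determines how much communication is needed to match a centralized learner. The amount is polynomially smaller than the maximum information gain, which governs existing protocols, and is never more than $(NT)^{1/4}$ bits per link up to logarithms. If the local functions coincide, polylogarithmically many bits per link suffice.

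## I. Introduction

In distributed optimization, a network maximizes an average of local functions, each accessible to one agent only. Rai and Mou [1] posed this problem for functions that are unknown, non-convex and observed through noisy samples, and modeled it as a kernelized bandit. Their agents run consensus on Gaussian process estimates and exchange entire functions in every round. They report a regret of order $N^2\gamma_T\sqrt T$ divided by a spectral gap, where $\gamma_T$ is the maximum information gain. For Matérn kernels this is sublinear only when $\nu>d/2$. They leave open a lower bound that reflects the network.

When messages are unrestricted, agents can flood their data and the network only causes delay. The substantial question is what can be achieved when links carry finitely many bits. We answer it for the whole Matérn family on every connected graph.

### A. Related work

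*a) Distributed optimization:* The bit complexity of convex problems was studied in [2], [3]. Tyurin [4] characterizes, through minimum cuts, the time that gradient methods need to reach a stationary point under bandwidth limits. Multiway cuts yield lower bounds for Boolean problems on graphs in [5]. Bit budgets for estimating one common smooth function were analyzed in [6]. Our problem concerns global maximization, distinct local functions and adaptive sampling.

*b) Cooperative bandits:* Communication is well understood for finitely many arms and linear rewards when the agents share one reward function and a server [7], [8]. For kernels, Li et al. [9] use a number of scalars cubic in $\gamma_{NT}$. They also show, for the squared exponential kernel, that a total cost of nearly $N$ is necessary. The best guarantee we know for a fixed action set is that of Pavlovic, Salgia and Zhao [10]. They attain the centralized regret with $\tilde O(\gamma_{NT})$ real numbers per agent, assuming a common function, a server, shared randomness and regular level sets. Personalized objectives are treated in [11]. We know of no earlier communication lower bound for this problem that grows polynomially with $T$.

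*c) Gaussian process bandit optimization:* For one agent with $n$ samples, the optimal Matérn regret is $n^{(\nu+d)/(2\nu+d)}$ and $\gamma_n$ is of order $n^{d/(2\nu+d)}$, both up to logarithms [12]–[14]. Ma and Scarlett [15] show that information gain governs regret for general kernels. We show that it does not govern communication.

### B. Contributions

- We determine the minimax regret as a function of the graph, the horizon and the link budget (Theorem 1). The lower bound covers all randomized interactive protocols.
- We obtain the number of bits needed for centralized regret on each graph (Corollary 1). Its exponent in $T$ is $2\nu d/(2\nu+d)^2\le1/4$, whereas the exponent of information gain approaches $1$ as $d$ grows.
- For a common Matérn function, the setting of [10], we reduce the communication from polynomial to polylogarithmic on every graph (Theorem 2).

The algorithm draws on phased elimination [14], adaptive piecewise polynomials [16], multilevel Monte Carlo [17], barycentric spanners [18] and the duality between stretch and congestion [19], [20]. The lower bound uses set disjointness [21] and a planted-coordinate argument in the style of [22], [23].

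Section II states the problem and Section III introduces the interpolation scheme. Sections IV and V give the algorithm and the main results. Section VI gives two extensions and Section VII concludes. All proofs are in the Appendix.

*Notations:* Put
$$L=\log_2(2NT),\qquad \kappa=1+\frac{2\nu}{d},\qquad \Delta=(NT)^{-\frac{\nu}{2\nu+d}}.$$
Constants $c,C,C_0,C_1,\dots$ never depend on $\mathcal G$, $N$, $T$ or $b$. We write $x\lesssim y$ for $x\le L^Cy$, and $x\asymp y$ if also $y\lesssim x$. For a vector, $|\cdot|$ is the maximum norm. For a set $S$ of agents, $\partial S$ is the number of edges leaving $S$, and $f_S=|S|^{-1}\sum_{i\in S}f_i$.

## II. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph on $N\ge2$ agents, and let $\mathcal D=[0,1]^d$. In round $t\le T$, agent $i$ chooses $x_{i,t}\in\mathcal D$ and observes $f_i(x_{i,t})+\epsilon_{i,t}$. With $F=f_{\mathcal V}$, the regret is, as in [1],
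$$R(T)=\sum_{t=1}^T\Big(\max_{\mathcal D}F-\frac1N\sum_{i=1}^NF(x_{i,t})\Big).$$

**Assumption 1.** The $\epsilon_{i,t}$ are independent centered Gaussians with known variance $\eta^2>0$.

**Assumption 2.** Each $f_i$ satisfies $\|f_i\|_{\mathcal H}\le B$, where $B>0$ is known and $\mathcal H$ is the RKHS of a fixed Matérn kernel of smoothness $\nu>0$.

**Assumption 3.** The agents know $\mathcal G$, $T$ and $b$, and share randomness. Between rounds there are up to $(NT)^{C_0}$ synchronous steps, where $C_0$ is any sufficiently large constant. In a step, each agent may send a bit string to each neighbor. On every instance, each edge carries at most $b$ bits in expectation, counting both directions and the whole run.

**Remark 1.** The cap on steps prevents agents from encoding unlimited information in the timing of messages. Section VI treats one step per round.

Let $R^*(\mathcal G,T,b)$ be the infimum over such algorithms of $\sup_{f_1,\dots,f_N}\mathbb E R(T)$. The graph enters through
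$$\Phi(\mathcal G)^2=\frac1{N^2}\max\sum_a\frac{|S_a|^2}{(\partial S_a)^{\kappa}},\tag{1}$$
where the maximum is over families of disjoint nonempty sets $S_a\subset\mathcal V$ with $|S_a|\le N/2$. Clearly $\Phi\le1$.

## III. Preliminaries: Local Interpolation on Arbitrary Sets

To keep regret low, agents must sample inside irregular sets of near-optimal points. We therefore need a multiscale expansion that uses values on such a set only.

A *cube* is a dyadic subcube of $\mathcal D$. It has *depth* $j$ if its side is $2^{-j}$, and $Q^+$ denotes the parent of $Q$. The space $\mathcal H$ is norm-equivalent to the Sobolev space $H^s(\mathcal D)$ with $s=\nu+d/2$ [24], so its ball is uniformly Hölder. Hence the centers of the cubes of some depth $O(L)$ form a grid $\mathcal X$ with
$$\max_{\mathcal X}F\ge\max_{\mathcal D}F-1/(NT).$$
We take this depth larger than all other depths used by the algorithm.

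Let $\mathcal P$ be the polynomials of degree less than $s$, let $q=\dim\mathcal P$, and let $\varphi(x)\in\mathbb R^q$ list the monomials. For $A\subseteq\mathcal X$ and a cube $Q$, define *nodes* $Z^A_Q\subseteq A\cap Q$ by the following procedure [18].

Start with $Z=\emptyset$. Find the first $x\in A\cap Q$, in a fixed order, such that $\varphi(x)$ is not a combination of $\varphi(Z)$ with coefficients in $[-2,2]$. If $\varphi(x)$ is outside the span, add $x$ to $Z$. Otherwise swap $x$ for the first node whose coefficient exceeds $2$ in modulus. Repeat until no such $x$ exists.

There are at most $q$ additions. Each swap multiplies the Gram determinant by more than $4$. This determinant is a positive dyadic rational in $[2^{-CL},C]$, so there are $O(L)$ iterations. At the end,
$$\varphi(x)=\sum_{z\in Z_Q^A}\lambda^A_{Q,z}(x)\varphi(z),\qquad |\lambda^A_{Q,z}(x)|\le2\qquad(x\in A\cap Q).$$

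Define the interpolant and the *coefficient vector*
$$I^A_Qf(x)=\sum_{z\in Z^A_Q}\lambda^A_{Q,z}(x)f(z),\qquad \theta^A_Q(f)=\big(f(z)-I^A_{Q^+}f(z)\big)_{z\in Z^A_Q}.$$
The root $\mathcal D$ has a formal parent of depth $-1$, with no nodes and interpolant $0$.

A *measurement* of $\theta_Q^A$ by agent $i$ queries each point of $Z^A_Q\cup Z^A_{Q^+}$ once. It takes at most $2q$ rounds and returns $\theta^A_Q(f_i)$ plus centered Gaussian noise of bounded variance.

Given a maximal depth $J$, let $\mathcal N^A(Q)$ be the set of proper descendants of $Q^+$ that have depth at most $J$ and contain a point of $Z^A_Q\cup Z^A_{Q^+}$. It has at most $2q(J+1)$ elements.

## IV. Algorithm

The algorithm first screens all cubes to find where the local functions are irregular. It then estimates coefficients only there, and involves more agents where the irregularity is greater.

### A. Organization of the agents

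By Lemma 2, $\mathcal V$ splits into $O(L)$ *classes* $U$ whose sizes are powers of two, with
$$|U|\,|S\cap U|\le2N^2\Phi^2(\partial S)^\kappa\qquad\text{whenever }|S|\le N/2.\tag{2}$$
One class $U_1$ has at least $N/4$ agents. Fix a spanning tree and a depth-first walk around it, and order each class by first visits.

Let $r=\lceil CL\rceil$ for a large $C$, and let
$$\Delta_*=\max\{\Delta,\;L^{C_2}\Phi b^{-\kappa/2}\}.$$
Phase $p$ has an active set $A_p\subseteq\mathcal X$, and a superscript $p$ stands for $A_p$. In this phase put $J=\lceil p/\nu\rceil$ and $K=2^{Jd}$. Let $\tau$ be the least power of two that is at least $\max\{1,K4^p/N\}$. Only cubes of depth at most $J$ are used, and there are at most $2K$ of them.

For a class $U$, put $n=|U|$ and $m=\lfloor p-\log_2(N/n)\rfloor$. A class with $m<0$ skips screening and estimation, and its estimates are zero. Otherwise, for each *level* $\ell=0,\dots,m$, cut $U$ into consecutive *groups* of size $g_\ell$ and consecutive *blocks* of size $\beta_\ell$, where
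$$g_\ell=\max\{1,4^\ell/\tau\},\qquad \beta_\ell=\max\{1,n2^{\ell-m}\}.$$
Since $2^m\le2^pn/N$,
$$\frac{4^\ell}{\beta_\ell}\le\frac{4^m}{n}\le\frac{\tau}{K},\qquad\text{and so}\qquad g_\ell>1\ \Longrightarrow\ \frac{g_\ell}{\beta_\ell}\le\frac1K.\tag{3}$$
In particular, every block is a union of groups.

Identify the cubes of each depth, in depth-first order, with consecutive equal arcs of a circle of length $1$. This preserves inclusion and turns volume into length.

A *random assignment* at level $\ell$ and depth $j$ is drawn independently in each block. Divide the circle into equal consecutive arcs, one for each group of the block in order, and rotate them by a uniform angle. A depth-$j$ cube goes to the group whose arc contains the cube's left endpoint. Thus each cube goes to one uniformly random group in each block.

### B. Sampling and elimination

**Algorithm 1.** Set $A_0=\mathcal X$. For $p=0,1,\dots$ while $2^{-p}\ge\Delta_*$, run the following steps. Steps 1 and 2 are run by each class.

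1. **Screening.** For each level $\ell\le m$ and depth $j\le J$, draw $r$ independent random assignments. A group that receives a cube $Q$ meeting $A_\ell$ *tests* it: each member makes $r4^\ell/g_\ell$ measurements of $\theta^\ell_Q$. The group *flags* $Q$ if the average has norm above $2\cdot2^{-\ell}$. Let $\hat\phi_\ell(Q)$ be the number of level-$\ell$ flags on $Q$ divided by $rn/\beta_\ell$. For $Q$ meeting $A_p$, define the score
$$V(Q)=\sum_{Q'\in\mathcal N^p(Q)}\ \sum_{\ell=0}^m4^{-\ell}\hat\phi_\ell(Q').$$

2. **Estimation.** If $V(Q)=0$, set $\hat\theta_{Q,U}=0$. Otherwise let $\ell=\ell(Q)\in\{0,\dots,m\}$ minimize $|\log(4^\ell V(Q))|$. Select each level-$\ell$ group independently with probability
$$\pi=\min\{1,4^{m-\ell}g_\ell/n\}.$$
Each selected agent makes $4^m/(n\pi)$ measurements of $\theta^p_Q$. Sum all these measurements and multiply by $4^{-m}$. Let $\hat\theta_{Q,U}$ be the coordinatewise median of $r$ independent repetitions.

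3. **Elimination.** Put $\hat\theta^p_Q=\sum_U\frac{|U|}N\hat\theta_{Q,U}$ and $\hat F_p(x)=\sum_{Q\ni x}\langle\lambda^p_Q(x),\hat\theta^p_Q\rangle$. With $\alpha_p=L^{C_3}2^{-p}$, set
$$A_{p+1}=\{x\in A_p:\hat F_p(x)\ge\max_{A_p}\hat F_p-2\alpha_p\}.$$

Steps 1 and 2 last a fixed number $\lesssim\tau$ of rounds, justified in the proof of Theorem 1. Unfinished measurements are dropped. An agent with nothing to measure plays the most recent maximizer of $\hat F$, or any point if none exists yet. This also applies after the last phase. The run stops at round $T$.

### C. Implementation without a server

Every cube has a *home*, an independent uniformly random agent of $U_1$. The *directory* starts as $\mathcal T_0=\{\mathcal D\}$. We obtain $\mathcal T_{p+1}$ from $\mathcal T_p$ by adding the cubes flagged in phase $p$, their ancestors, and the siblings of all these. Every cube with a positive score in phase $p$ lies in $\mathcal T_{p+1}$.

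The *$\ell$-record* of $Q\in\mathcal T_\ell$ consists of $Z^\ell_Q$ and the pairs $(Z^k_Q,\hat\theta^k_Q)$ with $k<\ell$ and $\hat\theta^k_Q\ne0$. The home of $Q$ stores it, together with the records of the ancestors of $Q$. Elimination thresholds and maximizers are broadcast on the fixed spanning tree.

Membership of $x$ in $A_\ell$ is determined by the thresholds and the $\ell$-records of the cubes containing $x$. If $Q\notin\mathcal T_\ell$, then no cube of $\mathcal T_\ell$ lies inside $Q$. So for every $Q$, the $\ell$-records of the directory cubes containing $Q$ determine $Z_Q^\ell$ and $Z^\ell_{Q^+}$.

Groups compute their averages along their segments of the walk. All remaining traffic uses *channels*, each of which joins a home to a set of agents. The home and these agents are the channel's *terminals*. There are four kinds.

- *Record channels.* The home of $Q'\in\mathcal T_\ell$ multicasts its $\ell$-record to all agents with a level-$\ell$ assignment $Q\subseteq Q'$.
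- *Flag channels.* The flags on $Q$ are summed toward its home, separately for each class and level. Groups without a flag stay silent.
- *Estimation channels.* If $V(Q)>0$, the home of $Q$ multicasts $\ell(Q)$ and the nodes to the selected agents, and receives the $r$ sums.
- *Directory channels.* These join the homes of a parent and a child in $\mathcal T_{p+1}$.

Directory channels announce new cubes, pass records down and collect scores. They also carry out searches over $A_p\cap Q$, for the node procedure and for the maximum of $\hat F_p$. A search is passed down the subtree of $Q$, each leaf handles its own points, and the best answer is passed up. Each parent–child pair serves $O(L)$ cubes $Q$, and each such cube needs $O(L)$ searches and one score per class.

Real numbers are clipped at $(NT)^C$ and rounded to multiples of $(NT)^{-C}$ at their source, and are then summed exactly. Thresholds are rounded down. For large $C$, these errors are absorbed in the bounds below.

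Every channel is routed on its own independent random spanning tree from Lemma 3, and uses only the subtree that joins its terminals. Relays compute the recipients of a multicast from its header and the shared randomness. Sums are sent in order of decreasing tree distance from the home, with silence meaning zero. Thus a channel puts $\lesssim1$ bits on each edge it uses, including its label. Channels run in parallel, so a phase takes $\lesssim N$ communication steps.

## V. Regret Bounds

**Theorem 1.** *Under Assumptions 1–3 there is a constant $C_1$ such that, for every connected graph $\mathcal G$, every $T\ge1$ and every $b\ge L^{C_1}$,*
$$R^*(\mathcal G,T,b)\ \asymp\ 1+T(NT)^{-\frac{\nu}{2\nu+d}}+T\,\Phi(\mathcal G)\,b^{-\frac12-\frac\nu d}.\tag{4}$$
*Algorithm 1 attains the upper bound. The lower bound holds for all $b\ge1$.*

The middle term $T\Delta$ is the regret per agent of a centralized learner with $NT$ samples. The last term is the price of the network.

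Two different counts explain the result. A peak of height $\Delta$ can hide in any of $\Delta^{-d/\nu}$ places, which is the order of $\gamma_{NT}$, and all of them must be *sampled*. However, the norm bound allows only about $\Delta^{-2/\kappa}$ coefficients of that size at once, and only those must be *communicated*. The difficulty is to exploit this sparsity when no agent can resolve its own function to accuracy $\Delta$, or afford to learn the whole active set.

**Corollary 1.** *Suppose $T\Delta\ge1$, and let*
$$b^*=1+\Phi(\mathcal G)^{2/\kappa}(NT)^{\frac{2\nu d}{(2\nu+d)^2}}\ \le\ 1+(NT)^{1/4}.$$
*Regret $\lesssim T\Delta$ is attainable with a budget $b\lesssim b^*$, and every budget $b\ge1$ that attains it satisfies $b\gtrsim b^*$. Up to constants, $\Phi$ takes the following values.*

| Graph | $\Phi^2$ |
|---|---|
| Ring, bounded-degree tree | $1$ |
| Square planar grid | $N^{-\min\{1,\kappa/2\}}$ |
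| Star, bounded-degree expander | $N^{-1}$ |
| Complete graph | $N^{-1-\kappa}$ |

**Remark 2.** For $\nu=5/2$ and $d=20$, the information gain is about $(NT)^{0.8}$, while about $(NT)^{0.16}$ bits per link suffice on every graph. On a star, $b^*$ has order $1+(T^{2\nu}/N^d)^{d/(2\nu+d)^2}$, which decreases as agents are added.

**Remark 3.** The spectral gap does not determine the price of the network. A planar grid and a complete binary tree both have gap of order $1/N$, but their values of $\Phi$ differ by a power of $N$.

## VI. Extension

The polynomial cost in Corollary 1 comes entirely from heterogeneity.

**Theorem 2.** *If it is known that $f_1=\dots=f_N$, then on every connected graph a deterministic algorithm has $\mathbb ER(T)\lesssim1+T\Delta$ and sends $\lesssim1$ bits on each edge.*

Theorem 1 also carries over to the timing of [1].

**Corollary 2.** *Suppose only one communication step is allowed per round. Then the lower bound in (4) still holds, and the upper bound holds with an additional term $N$. In particular, (4) holds unchanged when $T^{\nu+d}\ge N^{3\nu+d}$.*

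## VII. Discussion and Conclusion

For Matérn kernels, the minimax regret of distributed optimization is the centralized regret plus one term that depends on the link budget and the cuts of the network. The communication needed for centralized regret is polynomially below the information gain. Our bounds hold in expectation and up to logarithmic factors, with $d$ and $\nu$ fixed. We make no claim of computational efficiency.

**Future work.** It remains open to find the joint effect of delay and budget at short horizons, to treat unknown or changing graphs, and to extend (4) to general kernels.

## Appendix

"With high probability" means with failure probability at most $(NT)^{-C}$, where $C$ can be made as large as needed through the constant in $r$. All union bounds are over polynomially many events.

Let $E_Q(f)=\inf_{P\in\mathcal P}\sup_Q|f-P|$, with $E_{\mathcal D^+}(f)=\sup|f|$. Put $e_Q=(1+2q)E_{Q^+}$. This is a seminorm, and $e_{Q'}\le e_Q$ for $Q'\in\mathcal N^A(Q)$.

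**Lemma 1.** *Let $\|f\|_{\mathcal H}\le B$ and $A\subseteq A'\subseteq\mathcal X$, and let $Q$ be a cube of depth at most $J$ that meets $A$.*

*(a) We have $|\theta_Q^A(f)|\le e_Q(f)$, and $\sum_{\operatorname{depth}Q'=j}e_{Q'}(f)^2\le C4^{-j\nu}$ for every $j$.*

*(b) If $x\in A$, $Q_k$ is the depth-$k$ cube containing $x$, and $-1\le j\le J$, then*
$$\Big|f(x)-I^A_{Q_j}f(x)-\sum_{k=j+1}^J\langle\lambda^A_{Q_k}(x),\theta^A_{Q_k}(f)\rangle\Big|\le C2^{-J\nu}.$$

*(c) $|\theta^A_Q(f)|\le C\sum_{Q'\in\mathcal N^A(Q)}|\theta^{A'}_{Q'}(f)|+C2^{-J\nu}$.*

*(d) If numbers $a_{Q'}\ge0$ satisfy $\sum_{\operatorname{depth}Q'=j}a_{Q'}\le y4^{-j\nu}$ for all $j\le J$, then $\sum_{Q'}\min\{1,a_{Q'}\}\le(J+1)y^{1/\kappa}$.*

**Proof of Lemma 1.** Sobolev embedding, the Bramble–Hilbert lemma (see [25] for fractional orders) and scaling give $E_Q(f)\le C2^{-j\nu}|f|_{H^s(Q)}$ at depth $j$. The squared seminorms of disjoint cubes sum to at most $|f|^2_{H^s(\mathcal D)}$. Since $I_Q^A$ reproduces $\mathcal P$ on $A\cap Q$, we have $|f-I^A_Qf|\le(1+2q)E_Q(f)$ there. This proves (a), and also (b) for $j=J$.

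The coefficients $\lambda^A_{Q,z}(x)$ are linear in $\varphi(x)$, so $I^A_{Q^+}f$ agrees with an element of $\mathcal P$ on $A\cap Q^+$. Hence, on $A\cap Q$,
$$I^A_Qf-I^A_{Q^+}f=I_Q^A(f-I^A_{Q^+}f)=\langle\lambda^A_Q,\theta^A_Q(f)\rangle.$$
Telescoping proves (b).

For the same reason, $\theta_Q^A(f)=\theta^A_Q(f-I^{A'}_{Q^+}f)$. The right side is a bounded combination of values at the points of $Z^A_Q\cup Z^A_{Q^+}$. Applying (b) with $A'$ at these points proves (c).

In (d), depth $j$ contributes at most
$$\min\{2^{jd},y4^{-j\nu}\}\le(2^{jd})^{1-1/\kappa}(y4^{-j\nu})^{1/\kappa}=y^{1/\kappa}.\qquad\blacksquare$$

**Lemma 2.** *The set $\mathcal V$ has a partition into $O(L)$ classes that satisfy (2), whose sizes are powers of two, and one of which has at least $N/4$ agents.*

**Proof of Lemma 2.** It suffices to find, in any nonempty $W\subseteq\mathcal V$, such a class of size at least $|W|/4$, and then to repeat on the remainder.

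Start with $U=W$. While some $S$ with $|S|\le N/2$ has $|W||S\cap U|>2N^2\Phi^2(\partial S)^\kappa$, delete $S\cap U$ from $U$. Let $S_1,S_2,\dots$ be the sets used and $x$ the number of deleted agents. Then
$$\sum_a(\partial S_a)^\kappa\le\frac{|W|x}{2N^2\Phi^2}.$$

Cuts satisfy $\partial(S\setminus S')+\partial(S'\setminus S)\le\partial S+\partial S'$. So if two sets overlap, the overlap can be removed from one of them without increasing its boundary. Repeating this gives disjoint sets $S'_a\subseteq S_a$ with the same union and $\partial S_a'\le\partial S_a$. Discard the empty ones. By Cauchy–Schwarz and (1),
$$x^2\le\Big(\sum_a|S'_a|\Big)^2\le N^2\Phi^2\sum_a(\partial S'_a)^\kappa\le\frac{|W|x}2.$$
At least $|W|/2$ agents therefore remain. Take a largest subset of them whose size is a power of two. $\blacksquare$

**Lemma 3.** *For a spanning tree $\mathsf T$ and $e\in\mathsf T$, let $S_e$ be a smaller component of $\mathsf T-e$. There is a random spanning tree with $\mathbb E[\mathbf 1\{e\in\mathsf T\}\,\partial S_e]\lesssim1$ for every $e\in\mathcal E$.*

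**Proof of Lemma 3.** This is the argument of [19], [20]. By [26], for any positive edge lengths $y_e$ there is a random spanning tree in which the endpoints of each edge $e$ are at expected distance at most $CL^3y_e$. For every tree,
$$\sum_{e\in\mathsf T}y_e\,\partial S_e=\sum_{\{i,j\}\in\mathcal E}\operatorname{dist}^y_{\mathsf T}(i,j).$$
So for every probability vector $y$, some tree makes the left side at most $CL^3$. Vectors with zero entries are covered by continuity. The minimax theorem gives the claim. $\blacksquare$

**Lemma 4.** *If all measurements of phase $p$ are completed, then with high probability $|\hat F_p-F|\lesssim2^{-p}$ on $A_p$. The hidden factor does not depend on $C_2$ or $C_3$.*

**Proof of Lemma 4.** Condition on the earlier phases and fix a class with $m\ge0$.

*Screening.* With high probability, every level-$\ell$ test of a cube $Q'$ by a group $\Gamma$ estimates $\theta^\ell_{Q'}(f_\Gamma)$ within $2^{-\ell}$. Let $\phi_\ell(Q')$ be the fraction of level-$\ell$ groups with $|\theta^\ell_{Q'}(f_\Gamma)|>3\cdot2^{-\ell}$. Such groups flag $Q'$ whenever they test it. We claim that, with high probability,
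$$\phi_\ell(Q')\le2\hat\phi_\ell(Q')+2^{\ell-m}.\tag{5}$$

If $\beta_\ell=1$, every agent tests $Q'$ and the claim is immediate. Otherwise there are $2^{m-\ell}$ blocks. The number of tests by such groups is then a sum of independent indicators with mean $r2^{m-\ell}\phi_\ell(Q')$. If $\phi_\ell(Q')>2^{\ell-m}$, this mean exceeds $r$, and the sum is at least half its mean with probability at least $1-e^{-r/8}$. This proves (5). Condition on a screening outcome for which (5) always holds.

*Decomposition.* Fix $Q$ meeting $A_p$ and one coordinate of $\theta^p_Q$, and write $V=V(Q)$. Regard $U$ as a uniform probability space. Let $\mathsf E_k$ denote averaging over level-$k$ groups. Let $X_0(i)$ be the chosen coordinate of $\theta^p_Q(f_i)$, and put $X_k=\mathsf E_kX_0$. This is consistent because $g_0=1$.

For $k\le m$ we have $A_p\subseteq A_k$ and $2^{-J\nu}\le2^{-k}$. Take $M=CL$ with $C$ large. Lemma 1(c), applied to each $f_\Gamma$, and (5) give
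$$\psi_k:=\Pr(|X_k|>M2^{-k})\le\sum_{Q'\in\mathcal N^p(Q)}\phi_k(Q')\lesssim4^kV+2^{k-m}.$$

Put $Y_k=X_k\mathbf 1\{|X_k|\le M2^{-k}\}$ and $W_k=\mathsf E_kY_{k-1}-Y_k$. Then $Y_0=X_0$ by Lemma 1(a), and $|W_k|\le3M2^{-k}$. A level-$k$ group has at most four subgroups of level $k-1$. On that group, $W_k$ vanishes unless the group or one of these subgroups is truncated. Hence
$$\Pr(W_k\ne0)\le\psi_k+4\psi_{k-1}\lesssim4^kV+2^{k-m}.$$
If $4^kV\ge2^{k-m}$, this gives $\|W_k\|_2\lesssim\sqrt V$. Otherwise it gives $\|W_k\|_1\lesssim2^{-m}$.

Now $X_\ell=Y_\ell+\sum_{k=1}^\ell\mathsf E_\ell W_k$, and $\mathsf E_\ell$ contracts both norms. So for each $\ell\le m$,
$$X_\ell=X'+X'',\qquad\|X'\|_2\lesssim2^{-\ell}+\sqrt V,\qquad\|X''\|_1\lesssim2^{-m},\tag{6}$$
where $X'$ and $X''$ are constant on level-$\ell$ groups.

*Estimation.* The target is the mean of $X_0$, which equals the mean of every $X_\ell$. If $V=0$, then (6) with $\ell=m$ shows that the estimate $0$ has error $\lesssim2^{-m}$.

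If $V>0$, then $4^{-m}/r\le V\lesssim1$, and so
$$4^{-\ell(Q)}\asymp V(Q).\tag{7}$$
Take $\ell=\ell(Q)$. Apart from noise, one repetition returns $\frac{g_\ell}{n\pi}\sum X_\ell(\Gamma)$, summed over the selected groups. Its error has three parts.

- The part from $X'$ has variance $\frac{g_\ell(1-\pi)}{n\pi}\|X'\|_2^2\le4^{\ell-m}\|X'\|_2^2\lesssim4^{-m}$.
- The part from $X''$ has mean absolute value at most $2\|X''\|_1\lesssim2^{-m}$.
- The noise has variance at most $C4^{-m}$, because the expected number of measurements is $4^m$.

By Markov's inequality, the error is $\lesssim2^{-m}$ with probability at least $3/4$. The median has this accuracy with high probability.

Finally, $\frac nN2^{-m}\le2\cdot2^{-p}$, and a class with $m<0$ has weight $n/N<2^{-p}$. Summing over classes gives $|\hat\theta^p_Q-\theta^p_Q(F)|\lesssim2^{-p}$. Lemma 1(b) with $j=-1$ completes the proof. $\blacksquare$

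**Lemma 5.** *In phase $p$, each edge carries $\lesssim\Lambda:=1+(\Phi2^p)^{2/\kappa}$ bits in expectation. The hidden factor does not depend on $C_2$.*

**Proof of Lemma 5.** Call a level-$\ell$ flag by $\Gamma$ on $Q$ *false* if $e_Q(f_\Gamma)\le2^{-\ell}$. With high probability no false flag ever occurs, and the traffic is always polynomially bounded. We may therefore analyze the run in which false flags are erased.

By (3), a group with more than one member receives at most one cube per assignment. Groups of one class and level occupy disjoint segments of the walk, which uses each edge at most twice. So group averages, like broadcasts, cost $\lesssim1$ bits per edge.

For the channels, we prove the following claim for every nonempty $S$ with $|S|\le N/2$:
$$\mathbb E[\text{number of channels with a terminal in }S]\lesssim\Lambda\,\partial S.\tag{8}$$
This suffices. A channel uses $e$ only if $e$ is in its tree and $S_e$ contains a terminal. The trees are independent of the terminal sets. So the expected number of channels using $e$ is $\lesssim\Lambda\,\mathbb E[\mathbf 1\{e\in\mathsf T\}\partial S_e]\lesssim\Lambda$.

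Fix $S$ and a class $U$, and put $\rho=|S\cap U|/n$. By (2) and $2^m\le2^pn/N$,
$$(\rho4^m)^{1/\kappa}\le2\Lambda\,\partial S.\tag{9}$$
The walk crosses the cut at most $2\partial S$ times. Hence $S\cap U$ is a union of $O(\partial S)$ intervals of $U$, and at each level only $O(\partial S)$ groups straddle the cut.

*Flags.* A group $\Gamma$ receives $Q$ with probability $g_\ell/\beta_\ell$ per assignment, and can flag it only if $4^\ell e_Q(f_\Gamma)^2>1$. Given the earlier phases, its expected number of flags on $Q$ is therefore at most
$$\frac{rg_\ell4^\ell}{\beta_\ell}e_Q(f_\Gamma)^2\le\frac{r4^\ell}{\beta_\ell}\sum_{i\in\Gamma}e_Q(f_i)^2\le\frac{r4^m}{n}\sum_{i\in\Gamma}e_Q(f_i)^2.\tag{10}$$
Here we used convexity and (3).

By Lemma 1(a),(d), the groups contained in $S$ flag $\lesssim(\rho4^m)^{1/\kappa}$ distinct cubes in expectation. Straddling groups flag $\lesssim\partial S$ cubes. By (9), the senders of flags satisfy (8).

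The same computation over whole classes, summed over the phases before $\ell$, gives
$$\mathbb E|\mathcal T_\ell|\lesssim4^{\ell/\kappa}.\tag{11}$$

*Homes.* Each cube of $\mathcal T_{p+1}$ accounts for $\lesssim1$ channels, and the directory is independent of the homes. Put $\rho_1=|S\cap U_1|/|U_1|\le1$. By (11), (2) and $|U_1|\ge N/4$, the homes in $S$ contribute
$$\lesssim\rho_14^{p/\kappa}\le(\rho_14^p)^{1/\kappa}\le32\Lambda\,\partial S.$$

*Recipients of records.* Fix $\ell$ and condition on $\mathcal T_\ell$, which is independent of the current assignments. Let $Q'\in\mathcal T_\ell$, so that $\operatorname{vol}Q'\ge1/K$. Put $y=|S\cap U|/\beta_\ell$, and note that $y\le\rho4^{m-\ell}$.

If $y<1$, then $S\cap U$ is a union of $O(\partial S)$ intervals, each inside one block. Consider one such interval, with $x$ agents. By (3), the groups meeting it own an arc of length at most $x/\beta_\ell+2/K$. After the rotation, this arc meets the arc of $Q'$ with probability at most $x/\beta_\ell+3\operatorname{vol}Q'$.

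Take a union bound over intervals, depths and repetitions, and use the trivial bound when $y\ge1$. The probability that an agent of $S\cap U$ needs the record of $Q'$ is then
$$\lesssim\min\{1,y\}+\partial S\operatorname{vol}Q'\le(\rho4^{m-\ell})^{1/\kappa}+\partial S\operatorname{vol}Q'.$$
The volumes sum to at most $J+1$. By (11), the expected total is $\lesssim(\rho4^m)^{1/\kappa}+\partial S$.

*Agents selected for estimation.* The middle bound in (10), together with $e_{Q'}\le e_Q$ for $Q'\in\mathcal N^p(Q)$, gives
$$\mathbb EV(Q)\lesssim\frac1n\sum_{i\in U}e_Q(f_i)^2.$$
Given the flags, a group contained in $S$ is selected for $Q$ with probability at most
$$r\pi\,\frac{|S\cap U|}{g_{\ell(Q)}}\le r\rho4^{m-\ell(Q)}\lesssim\rho4^mV(Q),$$
by (7). Lemma 1(a),(d) bounds the expected number of such cubes by $\lesssim(\rho4^m)^{1/\kappa}$.

Straddling groups exist only when $g_\ell>1$, and then $\pi\le4^m/(n\tau)\le1/K$. Over at most $2K$ cubes, they contribute $\lesssim\partial S$.

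Applying (9) and summing over classes and levels proves (8). $\blacksquare$

**Proof of Theorem 1 (upper bound).** Stopping at round $T$ only reduces regret and traffic, so we analyze complete phases.

We first bound the length of a phase. By (3), one assignment requires at most
$$\lceil Kg_\ell/\beta_\ell\rceil\, r4^\ell/g_\ell\le2r\tau$$
measurements per agent. Thus screening fits in $\lesssim\tau$ rounds.

In estimation, a selection costs an agent $4^m/(n\pi)=\max\{4^m/n,4^\ell/g_\ell\}$ measurements, which is an integer at most $\tau$. Given the flags, selections are independent, and the agent's mean total is at most $2Kr4^m/n\le2r\tau$. By Chernoff's bound, $12r\tau$ measurements suffice with high probability.

Choose $C_3$ so that Lemma 4 gives $|\hat F_p-F|\le\alpha_p$ on $A_p$ in all phases. Then a maximizer of $F$ on $\mathcal X$ is never eliminated, and every point of $A_\ell$ has gap $\max F-F(x)\lesssim2^{-\ell}$. The failure event adds $O(1)$ to the expected regret.

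In phase $p$, one level-$\ell$ assignment causes at most $K(n/\beta_\ell)r4^\ell\le rK2^{m+\ell}$ measurements in total, all at points of $A_\ell$. So screening adds $\lesssim K2^p/N\le\tau2^{-p}$ to the regret. All other actions of the phase lie in $A_p$ and add $\lesssim\tau2^{-p}$. Since $2^p\le1/\Delta$,
$$\tau2^{-p}\lesssim1+\Delta^{-1-d/\nu}/N=1+T\Delta.$$

There are $O(L)$ phases, and the remaining rounds cost $\lesssim T\Delta_*$. This also holds if $\Delta_*>1$ and no phase is run. The regret is therefore bounded as in (4).

By Lemma 5, each edge carries at most
$$L^C\big(1+(\Phi/\Delta_*)^{2/\kappa}\big)\le L^C\big(1+bL^{-2C_2/\kappa}\big)$$
bits in expectation. This is at most $b$ when $C_2$ and $C_1$ are large. $\blacksquare$

**Proof of Theorem 1 (lower bound).** We prove each of the three terms separately.

*The first two terms.* Give all agents the same nonconstant function $f$, or give them all $-f$. The first actions have the same law in both cases, so the two expected regrets sum to at least $\max f-\min f$. Hence $R^*\ge c$.

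When all $f_i$ are equal, a single learner can simulate the network with $NT$ queries and regret $NR(T)$. By [12], under Assumptions 1 and 2, every learner with $n\ge C$ queries has worst-case expected regret at least $cn^{(\nu+d)/(2\nu+d)}$. Hence $R^*\ge cT\Delta$. Bounded values of $NT$ are covered by the first term.

*Construction for the third term.* We may assume $b\le T^2$, since otherwise this term is at most $1$. Take an optimal family in (1) and sort its sets by the dyadic ranges of their size and boundary. One of the $O(L^2)$ categories gives disjoint sets $S_1,\dots,S_v$ and integers $n,w\ge1$ with
$$n\le|S_a|\le N/2,\qquad\partial S_a\le w,\qquad\frac{n\sqrt v}{N}\,w^{-\kappa/2}\gtrsim\Phi.$$

Let $K=2^{jd}$ be the least power of $2^d$ above $L^{C_4}bw$, where $C_4$ is large. Then $\log K=O(L)$. Fix a smooth bump with values in $[0,1]$, maximum $1$ and support inside the open unit cube. Let $h_1,\dots,h_K$ be its rescaled copies on the depth-$j$ cubes.

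If $|a_k|\le1$, then $\sum_ka_kh_k$ has $H^\sigma$ norm at most $C2^{j\sigma}$ for each fixed integer $\sigma$. By interpolation, the same holds for $\sigma=s$. So with $u=cK^{-\kappa/2}=c2^{-js}$, every function $u\sum_ka_kh_k$ satisfies Assumption 2. It suffices to prove
$$R^*\gtrsim Tun\sqrt v/N.\tag{12}$$

Given an algorithm, draw $(i,t)$ uniformly using shared randomness. Let $\hat k$ be the index of a cube containing $x_{i,t}$. The expected gap of this action is $\mathbb ER(T)/T$. Let $C_5$ be a large absolute constant.

*Case 1: $v<C_5\ln K$.* Alice and Bob hold sets $\mathcal I_1,\mathcal I_2\subseteq\{1,\dots,K\}$. Alice simulates $S_1$ and gives $n$ of its agents the function $u\sum_{k\in\mathcal I_1}h_k$. Bob simulates the complement and gives $n$ of its agents $u\sum_{k\in\mathcal I_2}h_k$. All other functions are zero.

To handle silence, each player repeatedly announces the next step at which they would transmit across the cut if they heard nothing. The simulation thus costs $O(L)$ bits per transmitted bit, and $O(Lbw)$ bits in expectation. With $O(\log K)$ further bits, the players learn $\hat k$ and check whether $\hat k\in\mathcal I_1\cap\mathcal I_2$.

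If the sets intersect, then $\max F=2un/N$, while $F\le un/N$ on cubes outside the intersection. Suppose the worst-case expected regret is at most $Tun/(10N)$. Then the players find a common element with probability at least $0.9$ whenever one exists. Stopping at ten times the bound on the expected cost gives a protocol for set disjointness with error at most $0.2$ and $O(Lbw+\log K)$ bits.

Every such protocol needs $\Omega(K)$ bits, even with shared randomness [21]. This is a contradiction for large $C_4$. Since $v\lesssim1$, (12) follows.

*Case 2: $v\ge C_5\ln K$.* Give $n$ agents of each $S_a$ the function $u\sum_k\xi_{a,k}h_k$, and give all other agents zero. Under $P_0$, the $\xi_{a,k}$ are independent uniform signs. Under $P_k$, the signs $\xi_{1,k},\dots,\xi_{v,k}$ instead have mean
$$\delta=\sqrt{C_5\ln K/(4v)}\le1/2.$$

By Hoeffding's inequality, with $P_k$-probability at least $0.9$,
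$$\sum_a\xi_{a,k}\ge\tfrac23v\delta\qquad\text{and}\qquad\sum_a\xi_{a,k'}\le\tfrac13v\delta\quad\text{for all }k'\ne k.$$
On this event, every point of every other cube has gap at least $unv\delta/(3N)$. Since $v\delta\ge\sqrt v$, (12) follows once we show
$$\frac1K\sum_kP_k(\hat k=k)\le0.4.\tag{13}$$

Treat $S_1,\dots,S_v$ and the rest of the graph as separate parties. Let $\mathsf M$ consist of $\hat k$ and all bits sent between parties, each tagged with its edge, direction and step. All information quantities below are conditional on the shared randomness. Under $P_0$, the budget gives
$$H(\mathsf M)\le CLvbw+\ln K.$$

Given the shared randomness, the event that $\mathsf M$ takes a given value is an intersection of events, one per party. Each depends only on that party's signs, noise and private coins. Hence the vectors $\xi_1,\dots,\xi_v$ remain independent given $\mathsf M$.

Put $\mu_{a,k}=\mathbb E_0[\xi_{a,k}\mid\mathsf M]$. The likelihood ratio of $\mathsf M$ under $P_k$ against $P_0$ is
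$$\mathbb E_0\Big[\prod_a(1+\delta\xi_{a,k})\,\Big|\,\mathsf M\Big]=\prod_a(1+\delta\mu_{a,k}).$$
We have $\mathbb E_0\mu_{a,k}=0$, and $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$. Therefore
$$\mathrm{KL}(P_0^{\mathsf M}\|P_k^{\mathsf M})\le\delta^2\sum_a\mathbb E_0\mu_{a,k}^2.$$

Pinsker's inequality gives $\mathbb E_0\mu_{a,k}^2\le2I(\xi_{a,k};\mathsf M)$. Since the signs are independent, these mutual informations sum to at most $H(\mathsf M)$. For large $C_4$ we obtain
$$\frac1K\sum_k\mathrm{KL}(P_0^{\mathsf M}\|P_k^{\mathsf M})\le\frac{2\delta^2H(\mathsf M)}K\le\frac{C\ln K\,(Lbw+\ln K)}{K}\le\frac1{50}.$$
By Pinsker's and Jensen's inequalities, the left side of (13) is at most $1/K+0.1\le0.4$. $\blacksquare$

**Proof of Corollary 1.** The last term of (4) is $\lesssim T\Delta$ exactly when $b\gtrsim(\Phi/\Delta)^{2/\kappa}=b^*-1$. The bound on $b^*$ follows from $\Phi\le1$ and $8\nu d\le(2\nu+d)^2$.

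For the upper bounds in the table, (1) gives
$$\Phi^2\le N^{-1}\max_{0<|S|\le N/2}|S|(\partial S)^{-\kappa}.$$
In the four rows, $\partial S$ is at least $1$, $c\sqrt{|S|}$, $c|S|$ and $N|S|/2$, respectively. For the lower bounds, use a balanced cut with at most two edges in the first row. In the second, use either half of the grid or all singletons. In the last two, use all singletons. $\blacksquare$

**Proof of Theorem 2.** We divide the domain among the agents, as is done for finitely many arms in [7]. Let $N'=2^{j_0d}$ lie in $(N/2^d,N]$. Match the first $N'$ agents of the walk with the depth-$j_0$ cubes in depth-first order. The *owners* of a cube $Q$ are the agents whose cube contains $Q$ or is contained in $Q$. They are consecutive, and they also own every ancestor of $Q$.

Run phases while $2^{-p}\ge\Delta$, with $J$, $K$ and $\tau$ as before. Assume inductively that the owners of each depth-$J$ cube $Q$ know $A_p\cap Q$. They query each node of $Z^p_Q$ at least $r4^p$ times in total, dividing the work evenly. This takes $\lesssim\tau$ rounds.

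They share the averages along their segment of the walk, and interpolate them to define $\hat F_p$ on $A_p\cap Q$. By Lemma 1(b) with $j=J$, the error is at most $C2^{-p}$ with high probability. Sharing is needed only when $K<N'$, and then each segment serves one cube.

The maximum of $\hat F_p$ and a maximizer are computed and broadcast on the spanning tree. The owners then apply the elimination rule locally, which continues the induction. Idle agents play the latest maximizer.

Each phase costs $O(L)$ bits per edge. All its actions lie in $A_p$, so its regret is $\lesssim\tau2^{-p}\lesssim1+T\Delta$. The rounds after the last phase cost $\lesssim T\Delta$. $\blacksquare$

**Proof of Corollary 2.** Restricting the timing preserves the lower bound. Algorithm 1 uses $\lesssim N$ communication steps in total. Spending one round on each step adds $\lesssim N$ to the regret. Finally, $N\le T\Delta$ is equivalent to $T^{\nu+d}\ge N^{3\nu+d}$. $\blacksquare$
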